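# EXACT CALIBRATION SCORES AT THE COUPON-COLLECTOR BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact score–companion pair lets an auditor test a forecaster's projection residual from sampled paths, at the price of an unknown mean coefficient. Such pairs exist from $p$ paths when the nuisance space has dimension $p$. After scaling to a bounded range, however, the known general pair can have an exponentially small coefficient at every budget. We show that this loss is avoidable. For any known bounded feature map, we give a rule that examines $M$ iid paths from an unknown law and either abstains or selects $p$ of them with *exactly* the volume-rescaled law. It abstains with probability at most $5p\,e^{-M/(32K)}$, where $K$ is the largest leverage of any state. The rule does not need to know $K$. It yields bounded exact pairs with coefficient near one from $O(K\log 2p)$ paths, and it reduces to the usual coverage rule on partitions. Conversely, a coefficient of $1/2$ with a unit-bounded companion requires order $K$ paths whenever the residual is nonzero at a state of maximal leverage, and order $K\log p$ paths on some partitions. The construction rests on an integral identity over $\mathbb C^p$. Our results concern the number of paths; we do not bound the cost of computing the scores.

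## 1 INTRODUCTION

A forecaster that issues sample trajectories can be audited for errors that a declared set of features does not explain. Anonymous (2027) defines this error through a population projection and shows that an empirical projection can distort it. That paper repairs the distortion with a score and a companion whose means share a coefficient $c(P)$, and finds the smallest budget at which such a pair exists.

Existence leaves open how much evidence the pair supplies. For partitions, within-cell averages give a pair whose coefficient is the probability of seeing every cell. For a general nuisance space, the paper offers the determinant-weighted Volume pair. With $s$ binary features, its normalized signal can be of order $(3/4)^s$ or less, however many paths are drawn.

We show that every linear nuisance space with bounded features behaves as well as a partition, up to constants in the budget. The largest leverage $K$ takes the place of the inverse probability of the rarest cell. Our contributions are:

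- **Exact volume sampling from an unknown law.** A single rule turns $O(K\log 2p)$ iid paths into an exact volume sample with high probability. The earlier sampler of Dereziński et al. (2019; 2022) uses order $Kp$ draws, up to logarithms (Section 3.1).
- **Bounded exact pairs with coefficient near one.** At budgets of order $K\log 2K$ and above, their mean squared error also has the least-squares order $p/M$, given bounds on the residual and on the outcome's feature moments. A detection-delay bound follows (Sections 3.2 and 4).
- **Lower bounds for all exact pairs.** With a unit-bounded companion, a constant coefficient needs a budget of the order of the leverage of every state with nonzero residual. Partitions show that the logarithm cannot be removed in general (Section 3.3).

## 2 THE AUDIT TARGET AND THE COST OF NORMALIZATION

### 2.1 Exact Pairs and Leverage

Let $\Omega$ be a measurable space of trajectories. Fix a target $f:\Omega\to[-1,1]$ and a bounded feature map $\phi:\Omega\to\mathbb R^p$ whose values span $\mathbb R^p$. Both are measurable and known. The predictive law $P$ is unknown, and we assume throughout that $G=\mathbb E_P\phi\phi^\top\succ0$. Put

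$$\beta=G^{-1}\mathbb E_P\phi f,\qquad r_P(y)=f(y)-\phi(y)^\top\beta,\qquad \Delta=\mathbb E_Q r_P(Y),$$

where $Q$ is the outcome law. The auditor sees iid paths $X=(X_1,\dots,X_M)$ from $P$ and an independent outcome $Y\sim Q$.

Bounded statistics $(U,B)$ form an *exact pair* if, for every such $P$ and every $y$,

$$\mathbb E\,U(X,y)=c(P)\,r_P(y),\qquad \mathbb E\,B(X)=c(P)\ge0. \tag{1}$$

For a sign $\sigma$ and a tolerance $\tau\ge0$, the variable $\sigma U-\tau B$ then has mean $c(P)(\sigma\Delta-\tau)$. It can therefore drive a sequential test of $\sigma\Delta\le\tau$.

The *leverage* of a state, and its supremum over the whole domain, are

$$K_x=\phi(x)^\top G^{-1}\phi(x),\qquad K=\sup_{x\in\Omega}K_x .$$

Since $\mathbb E_PK_X=p$, we have $K\ge p$. If $\phi$ lists the indicators of a partition, $1/K$ is the probability of the rarest cell.

For a list $W$ of paths, write $A_W=\sum_{x\in W}\phi(x)\phi(x)^\top$ and $b_W=\sum_{x\in W}\phi(x)f(x)$. Define

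$$D(W)=\det A_W,\qquad N(W,y)=D(W)f(y)-\phi(y)^\top\operatorname{adj}(A_W)\,b_W .$$

When $D(W)>0$, the ratio $N/D$ is the least-squares residual at $y$. For $n\ge p$ iid paths, with $(n)_p=n(n-1)\cdots(n-p+1)$,

$$\mathbb E\,D(W)=(n)_p\det G,\qquad \mathbb E\,N(W,y)=(n)_p\det G\;r_P(y) \tag{2}$$

(Dereziński et al., 2019; Anonymous, 2027, Theorem 3). The *Volume pair* is $(N,D)/(M)_p$. The *volume-rescaled law* $\mathrm{Vol}(P)$ on $\Omega^p$ has density $D(S)/(p!\det G)$ with respect to $P^p$.

### 2.2 An Exact Score with Exponentially Little Evidence

Take $\Omega=\{0,1\}^s$ with $s\ge2$, features $\phi=(1,x_1,\dots,x_s)$ and target $f=x_1x_2$. Let the coordinates be independent Bernoulli$(1/4)$ under $P$. Then $\det G=(3/16)^s$ and $K=3s+1$.

A sequential test divides the Volume score by a bound $L\ge|\sigma U-\tau B|$ that holds on every batch. This bound must also cover the mean under the uniform law, where $\det G=4^{-s}$ and the residual is $\pm1/4$. Hence $L\ge4^{-s}/4$. Whenever $\sigma\Delta\ge\tau$,

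$$\mathbb E\,\frac{\sigma U-\tau B}{L}\le 4\,(3/4)^s(\sigma\Delta-\tau)\qquad\text{for every }M. \tag{3}$$

With stakes in $[0,1]$, the same quantity bounds the expected log evidence per outcome. The law is well conditioned, so the loss comes from dividing a determinant by its worst-case value.

### 2.3 Related Work

Anonymous (2027) introduces exact pairs and their minimum budget, building on the link between polynomial degree and sample size in McCormack (2025). Its occupancy rule is specific to partitions, and its coefficient-maximizing Pooled score is specific to complete binary targets. We seek a large coefficient for arbitrary features.

Dereziński et al. (2019; 2022) show that adding a volume sample to an iid sample removes the bias of least squares. We use that idea in Section 3.2. Their sampler for an unknown law estimates the covariance and then applies rejection. It is given a bound on $K$ and uses order $Kp$ draws, up to logarithms. Standard determinantal samplers require the kernel itself (Hough et al., 2006). Exact simulation from samples alone is the subject of Bernoulli factories (Keane & O'Brien, 1994). Independence of output and running time is the interruptibility of Fill (1998).

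Lemma 1 below is an instance of supersymmetric localization (Parisi & Sourlas, 1979; Brydges & Imbrie, 2003). Related volume identities hold for planar branched polymers and hyperplane arrangements (Kenyon & Winkler, 2009; Mészáros & Postnikov, 2013). Our proof adapts the usual Laplace-transform argument. The new steps are the selection rule built from this identity and its analysis. The sequential update is standard (Waudby-Smith & Ramdas, 2024).

## 3 EXACT SELECTION AND FORECAST BUDGETS

### 3.1 A Normalizer That Ignores the Selected Paths

Suppose we select a $p$-subset $S$ of the batch with probability $D(S)\,t(X\setminus S)$, where $t$ depends only on the paths left behind. Independence then gives the selected paths the law $\mathrm{Vol}(P)$. The difficulty is to choose $t$ so that these probabilities sum to at most one on *every* batch, and to nearly one on typical batches. The natural weight $1/D(X)$ has the right sum, but it depends on $S$.

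For $z\in\mathbb C^p$, write $w_x(z)=\phi(x)^\top z$. For lists $Z$ and $S$, define

$$J(Z,S)=\frac1{\pi^p}\int_{\mathbb C^p}\prod_{x\in Z}\big(1-|w_x(z)|^2\big)_+\prod_{x\in S}\mathbf 1\{|w_x(z)|\le1\}\,dz . \tag{4}$$

**Lemma 1 (Polydisc identity).** *For every batch $X$ with $D(X)>0$,*

$$\sum_{S\subset X,\ |S|=p}D(S)\,J(X\setminus S,S)=1 .$$

Subsets of a batch always refer to positions, so repeated paths are allowed. The weight $J$ depends on $S$ only through $p$ constraints that are rarely active. We remove that dependence by taking

$$t(Z)=\inf_{S\in\Omega^p}J(Z,S). \tag{5}$$

The **Polydisc rule** selects $S$ with probability $D(S)\,t(X\setminus S)$, puts it in random order, and abstains with the remaining probability. It has no tuning parameter and is invariant under a change of feature basis.

**Theorem 2 (Exact volume sampling).** *For every $M\ge p$, the selection probabilities sum to at most one on every batch. Let $c_M(P)$ be the probability that the rule selects. Then $c_M(P)>0$, and given selection the output has law exactly $\mathrm{Vol}(P)$. Moreover,*

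$$1-c_M(P)\le 5p\,e^{-M/(32K)} . \tag{6}$$

*If $\phi$ takes finitely many values, then also*

$$1-c_M(P)\le\sum_{v\in\phi(\Omega)\setminus\{0\}}\Big(1-\frac1{v^\top G^{-1}v}\Big)_+^{M}. \tag{7}$$

Averaging the integrand in Equation 4 over the discarded paths makes $z$ behave like $p$ coordinates of a random point on a sphere in $\mathbb C^{M+1}$. A single constraint then fails with probability about $e^{-M/K}$. Log-concavity extends this estimate to the worst choice of $p$ constraints. Appendices A.1–A.3 give the proofs.

For a partition, the integral factors over cells. It gives $t(Z)=\prod_j(n_j+1)^{-1}$, where $n_j$ counts the paths of $Z$ in cell $j$. The rule then selects exactly when the batch covers all cells, and it takes one uniformly chosen path from each.

### 3.2 The Polydisc Pair

Fix $p\le k\le M$. Apply the rule to a random set of $k$ paths, and fit least squares to the selected paths together with the other $M-k$. Averaging over these random choices gives

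$$B=\binom Mk^{-1}\sum_{Z\subset X,\ |Z|=k-p}t(Z)\,D(X\setminus Z),\qquad
U(y)=\binom Mk^{-1}\sum_{Z\subset X,\ |Z|=k-p}t(Z)\,N(X\setminus Z,y). \tag{8}$$

This is a Volume pair whose normalizer is computed from the paths it does not use.

**Theorem 3 (Bounded exact pairs).** *The pair in Equation 8 is exact with coefficient $c_k(P)$. On every batch and for every $y$,*

$$0\le B\le1,\qquad |U(y)|\le1+\sqrt{pM}.$$

*There is an absolute constant $C_0$ with the following property. Suppose $M\ge C_0K\log 2K$, $k=\lceil M/2\rceil$, $\sup_y|r_P(y)|\le R$ and $\mathbb E_Q\phi\phi^\top\preceq\Gamma G$. Then $c_k(P)\ge1/2$ and*

$$\mathbb E\big[U(Y)-B\,r_P(Y)\big]^2\le\frac{40\,\Gamma R^2p}{M}. \tag{9}$$

The moment condition holds, for example, when $dQ/dP\le\Gamma$. Exactness and the range bounds need none of the conditions in the second part. With $k=M$ on a partition, $B$ is the coverage indicator and $U$ is $B$ times the within-cell residual. Appendix A.4 proves the theorem.

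### 3.3 Can Fewer Paths Suffice?

A coefficient can be inflated by rescaling, so we compare pairs with $|B|\le1$.

**Theorem 4 (Necessary budgets).** *Let $(U,B)$ be any exact pair on $M$ paths with $|B|\le1$.*

*(i) For every $P$ and every state $x$ with $K_x>0$ and $r_P(x)\ne0$,*

$$c(P)\le(1+1/K_x)^M-1 .$$

*In particular, $c(P)\ge1/2$ requires $M\ge K_x\log(3/2)$.*

*(ii) Suppose $\Omega$ is finite, $\phi$ lists the indicators of $p\ge2$ cells, and $f$ is nonconstant on each cell. Then $c(P)$ is at most the probability that the batch covers all cells. For every $K\ge p$, there is a law of maximal leverage $K$ at which $c(P)\ge1/2$ requires $M\ge(K-1)\log\{(p-1)/\log2\}$.*

Part (i) holds law by law. Whenever the residual is nonzero at a state of maximal leverage, the Polydisc budget is optimal within a factor $O(\log 2p)$. Part (ii) shows that this factor is needed in the worst case. It also shows that on these partitions the Polydisc pair with $k=M$ has the largest possible coefficient, for every $M\ge p$ and every $P$. Appendix A.5 proves both parts.

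## 4 A SEQUENTIAL AUDIT

### 4.1 From the Pair to a Detection Delay

At origin $t$, the laws $P_t,Q_t$ may depend on the past. Given the past, the paths are iid and independent of the outcome. Put $L=1+\tau+\sqrt{pM}$ and choose a stake $0\le\theta\le1/(2L)$. Starting from one, multiply the evidence by $1+\theta(\sigma U_t-\tau B_t)$. Let $T$ be the first time it reaches $1/\alpha$.

**Corollary 5 (Validity and delay).** *If $\sigma\Delta_t\le\tau$ at every origin, then $\Pr(T<\infty)\le\alpha$.*

*Suppose instead that every origin satisfies $\sigma\Delta_t\ge\tau+\varepsilon$ with $\varepsilon>0$, the conditions of Equation 9 with common $R,\Gamma$, and $\mathbb E_{Q_t}(\sigma r_{P_t}-\tau)^2\le V$. Put*

$$V'=\Big(\sqrt V+\sqrt{40\,\Gamma R^2p/M}\Big)^2,\qquad \theta=\min\Big\{\frac{\varepsilon}{4V'},\frac1{2L}\Big\}.$$

*Then*

$$\mathbb E\,T\le\{1+\log(1/\alpha)\}\max\Big\{\frac{16V'}{\varepsilon^2},\frac{8L}{\varepsilon}\Big\}.$$

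An auditor who knew $P_t$ would bet on $\sigma r_{P_t}-\tau$, with leading term $V/\varepsilon^2$ in the corresponding bound. Once $M$ also exceeds $\Gamma R^2p/V$, sample access changes this term by only a constant factor.

### 4.2 Stopping Acquisition without a Partition

**Corollary 6 (Adaptive acquisition).** *Apply the rule to fresh batches of sizes $p,2p,4p,\dots$ until it selects. The output has law $\mathrm{Vol}(P)$ and is independent of the number of paths used. That number has expectation $O(K\log2p)$.*

No knowledge of $P$ or $K$ is used. Because the output is independent of the cost, imposing a cap and returning a neutral update preserves exactness. Appendix A.6 proves both corollaries.

## 5 WORKED COMPARISONS

**Additive binary features.** In Section 2.2, $r_P=(x_1-\tfrac14)(x_2-\tfrac14)$, so $R=9/16$. Suppose $dQ/dP\le2$, $\tau\le1$ and $\alpha\le1/2$. With $M$ a sufficiently large constant multiple of $s\log s$, Corollary 5 gives

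$$\mathbb E\,T=O\Big(\big(\varepsilon^{-2}+\varepsilon^{-1}s\sqrt{\log s}\big)\log(1/\alpha)\Big).$$

The Volume pair remains subject to the exponential bound in Equation 3 at every budget.

**Rare states.** Anonymous (2027) reports low power at $M=8$ for $s=2$ and $P=(.49,.01,.01,.49)$. The residual is nonzero at all four states. The leverages are $51$ at the rare states and $99/49$ at the others. Table 1 separates the limit imposed by the budget from the loss caused by the score.

Table 1: **Coefficients under the rare-state law.** All companions are scaled so that $|B|\le1$.

| Pair | Budget | Coefficient | Reason |
|---|---|---|---|
| Any exact pair | $8$ | below $.17$ | Theorem 4(i) |
| Volume | any | at most $.0784$ | $\det G(P)/\det G(\text{uniform})$ |
| Polydisc, $k=M$ | $256$ | above $.987$ | Equation 7 |

## 6 DISCUSSION AND CONCLUSION

Algebraic degree determines when an exact pair exists. Leverage determines, up to a logarithm and under the conditions of Theorem 4, when its coefficient can be large. The coverage rule for partitions is one case of a rule that applies to every bounded feature map.

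Two questions remain. Equation 5 involves an infimum of log-concave integrals, and we give no polynomial-time exact implementation. The constant $32$ in Equation 6 is not optimized, and we do not know whether the sharp partition threshold $K\log p$ is attainable on arbitrary domains.

## REFERENCES

Anonymous. PathTail: Preserving calibration targets from finite forecast samples. Under review at ICLR, 2027.

D. Brydges and J. Imbrie. Branched polymers and dimensional reduction. *Annals of Mathematics*, 158, 2003.

M. Dereziński, M. Warmuth, and D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. *AISTATS*, 2019.

M. Dereziński, M. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23(167), 2022.

D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

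J. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Annals of Applied Probability*, 8, 1998.

J. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

R. Kenyon and P. Winkler. Branched polymers. *American Mathematical Monthly*, 116, 2009.

A. McCormack. On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259, 2025.

K. Mészáros and A. Postnikov. Branched polymers and hyperplane arrangements. *Discrete & Computational Geometry*, 50, 2013.

G. Parisi and N. Sourlas. Random magnetic fields, supersymmetry, and negative dimensions. *Physical Review Letters*, 43, 1979.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

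J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 86, 2024.

## A PROOFS

Besides Equation 2, we use two published tools repeatedly or in an essential way.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Matrix Chernoff (Tropp, 2012).** Let $A$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $K$, with $\mathbb EA\succeq\mu I$. Then $\Pr\{\lambda_{\min}(A)\le\mu/2\}\le p\,e^{-\mu/(8K)}$.

Replacing $\phi$ by $H\phi$ for invertible $H$ multiplies $D$ and $N$ by $(\det H)^2$ and divides $J$ by the same number. The rule and the pair are unchanged. We may therefore take $G=I$ in the analysis, so that $\|\phi\|^2\le K$.

### A.1 The Polydisc Identity

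*Proof of Lemma 1.* Write $\phi_i=\phi(X_i)$ and $w_i=\phi_i^\top z$. Define a positive measure $\nu$ on $[0,\infty)^M$ by

$$\int g\,d\nu=\sum_{|S|=p}\frac{D(S)}{\pi^p}\int_{\mathbb C^p}\int_{\{s_i\ge|w_i|^2,\ i\notin S\}}g(s)\prod_{i\notin S}ds_i\;dz ,$$

where $s_i=|w_i|^2$ for $i\in S$.

For $a\in(0,\infty)^M$, the matrix $A(a)=\sum_ia_i\phi_i\phi_i^\top$ is positive definite. Take $g(s)=e^{-a\cdot s}$. The inner integral equals $e^{-z^*A(a)z}\prod_{i\notin S}a_i^{-1}$. The complex Gaussian integral is $\pi^{-p}\int e^{-z^*A(a)z}dz=1/\det A(a)$. By Cauchy–Binet,

$$\int e^{-a\cdot s}\,d\nu=\frac{\sum_SD(S)\prod_{i\in S}a_i}{\det A(a)\,\prod_ia_i}=\prod_i\frac1{a_i}.$$

Uniqueness of Laplace transforms shows that $\nu$ is Lebesgue measure. Taking $g$ to be the indicator of $[0,1]^M$ gives the lemma. □

### A.2 Exactness and the Finite-Domain Bound

We first check that $t$ is bounded, positive and measurable. Some $S_0\in\Omega^p$ has $D(S_0)>0$, and $t(Z)\le J(\emptyset,S_0)=1/D(S_0)$. The set

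$$\mathcal C=\{z:|w_x(z)|\le1\text{ for all }x\in\Omega\}$$

contains a ball around zero, because $\phi$ is bounded. Therefore

$$t(Z)\ge\pi^{-p}\int_{\mathcal C}\prod_{x\in Z}(1-|w_x|^2)\,dz>0. \tag{A.1}$$

For fixed $S$, the function $J(Z,S)$ is continuous in the feature vectors of $Z$ wherever $Z$ and $S$ together span, and is infinite elsewhere. Its infimum $t$ is thus upper semicontinuous in those vectors, and hence measurable.

If $D(X)=0$, all selection probabilities vanish. Otherwise $t(X\setminus S)\le J(X\setminus S,S)$, and Lemma 1 bounds their sum by one.

Let $Z$ consist of $n=M-p$ iid paths. For any bounded symmetric $g$ on $\Omega^p$, independence gives

$$\mathbb E[g(S);\ \text{selection}]=\binom Mp\,\mathbb E\,t(Z)\int g\,D\,dP^p .$$

This proves the output law. With Equation 2, it also gives

$$c_M(P)=(M)_p\det G\;\mathbb E\,t(Z)>0. \tag{A.2}$$

Now take $G=I$. Let $\xi\in\mathbb C^p$ have density $(M)_p\,\pi^{-p}(1-\|z\|^2)^n$ on the unit ball. This is the law of the first $p$ coordinates of a uniform point on the unit sphere of $\mathbb C^{M+1}$. The squared modulus of one coordinate is Beta$(1,M)$. By unitary invariance, for $v\ne0$ and $u>0$,

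$$\Pr\{|v^\top\xi|^2>u\}=\big(1-u/\|v\|^2\big)_+^M. \tag{A.3}$$

Since $\mathbb E_P|w_X(z)|^2=\|z\|^2$, the set $\mathcal C$ lies in the closed unit ball. Equations A.1 and A.2 give $c_M(P)\ge\Pr(\xi\in\mathcal C)$. A union bound with Equation A.3 proves Equation 7. □

### A.3 The Bound on General Domains

A union bound over all states is too costly on large domains. Equation 5 involves only $p$ states at a time, and the next lemma controls each of them.

**Lemma 7 (Tail of one constraint).** *Suppose $A=A_Z\succ0$. Give $z$ the density proportional to $\prod_{x\in Z}(1-|w_x(z)|^2)_+$. For nonzero $v\in\mathbb R^p$ and $h=v^\top A^{-1}v$,*

$$\Pr\{|v^\top z|>1\}\le e^{-1/h}.$$

*Proof.* The density is proportional to $e^{-z^*Az}\psi(z)$, where

$$\psi(z)=\prod_{x\in Z}(1-|w_x|^2)_+\,e^{|w_x|^2}.$$

The map $u\mapsto\log(1-u)+u$ is concave and decreasing on $[0,1)$, and $|w_x|^2$ is convex in $z$. Hence $\psi$ is log-concave. It is also invariant under $z\mapsto e^{i\vartheta}z$.

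Write $z=\zeta A^{-1}v/h+z'$, with $\zeta=v^\top z$ and $v^\top z'=0$. Then $z^*Az=|\zeta|^2/h+z'^*Az'$. By Prékopa's theorem, $\zeta$ has density proportional to $e^{-|\zeta|^2/h}\tilde\psi(\zeta)$, where $\tilde\psi$ is log-concave and rotation invariant. Such a function is nonincreasing in $|\zeta|$.

The density of $|\zeta|^2$ is therefore an exponential density of mean $h$ multiplied by a nonincreasing function. Its upper tail is at most the exponential tail. □

*Proof of Equation 6.* Take $G=I$ and $n=M-p$. The claim is trivial unless $n\ge1$ and $p\,e^{-n/(8K)}<1$, so assume both.

Call $Z$ *good* if $A_Z\succeq(n/8)I$. For good $Z$, every state satisfies $\phi(x)^\top A_Z^{-1}\phi(x)\le8K/n$. Lemma 7 and a union bound over the $p$ members of $S$ give

$$t(Z)\ge\big(1-p\,e^{-n/(8K)}\big)\,J(Z,\emptyset)\,\mathbf 1\{Z\text{ good}\}. \tag{A.4}$$

For $\|z\|<1$, put $m(z)=\mathbb E_P(1-|w_X(z)|^2)_+$, so that $1-\|z\|^2\le m(z)\le1$. Let $P_z$ have density $(1-|w_x(z)|^2)_+/m(z)$ with respect to $P$. Tonelli's theorem gives

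$$(M)_p\,\mathbb E\big[J(Z,\emptyset)\mathbf 1\{Z\text{ good}\}\big]\ \ge\ \frac{(M)_p}{\pi^p}\int_{\|z\|<1}m(z)^n\,P_z^n(\text{good})\,dz\ \ge\ \mathbb E_\xi\,P_\xi^n(\text{good}). \tag{A.5}$$

It remains to show that the tilted law $P_\xi$ is usually well conditioned. Define

$$\Xi(z)=\mathbb E_P\big[\mathbf 1\{|w_X(z)|^2>1/2\}\,\phi\phi^\top\big].$$

Since $m(z)\le1$, we have $\mathbb E_{P_z}\phi\phi^\top\succeq\frac12\{I-\Xi(z)\}$. Equation A.3 gives

$$\mathbb E_\xi\operatorname{tr}\Xi(\xi)\le e^{-M/(2K)}\,\mathbb E_P\|\phi\|^2=p\,e^{-M/(2K)}.$$

By Markov's inequality, $\operatorname{tr}\Xi(\xi)\le1/2$ except with probability $2p\,e^{-M/(2K)}$. On that event $\mathbb E_{P_\xi}\phi\phi^\top\succeq I/4$, and matrix Chernoff gives $P_\xi^n(\text{good})\ge1-p\,e^{-n/(32K)}$.

Combining these bounds with Equations A.2, A.4 and A.5,

$$1-c_M(P)\le p\,e^{-n/(8K)}+2p\,e^{-M/(2K)}+p\,e^{-n/(32K)}\le4p\,e^{-n/(32K)}.$$

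Finally, $n\ge M-K$ and $4e^{1/32}<5$. This completes the proof of Theorem 2. □

### A.4 Range and Variance of the Pair

*Proof of Theorem 3.* Choose $k$ positions uniformly and apply the rule to them. Let $E$ be the indicator of selection. On selection, let $W$ consist of $S$ and the $m=M-k$ unused paths, and let $\hat\beta$ be the least-squares fit on $W$.

The rule leaves behind a given set $Z$ with probability

$$\binom Mk^{-1}t(Z)\sum_{S\subset X\setminus Z}D(S)=\binom Mk^{-1}t(Z)\,D(X\setminus Z),$$

by Cauchy–Binet. Consequently

$$B=\mathbb E[E\mid X],\qquad U(y)=\mathbb E\big[E\{f(y)-\phi(y)^\top\hat\beta\}\mid X\big]. \tag{A.6}$$

Thus $0\le B\le1$ and $\mathbb EB=c_k(P)$. In each term of Equation 8, $Z$ is independent of $X\setminus Z$. Equation 2 therefore gives exactness.

**Range.** Let $d(S)$ be the determinant of the $p\times p$ feature matrix of $S$, so $D(S)=d(S)^2$. Let $S^{i\to y}$ denote $S$ with $X_i$ replaced by $y$. Cauchy–Binet and Cramer's rule give

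$$N(W,y)=\sum_{S\subset W}\Big\{d(S)^2f(y)-\sum_{i\in S}d(S)\,d(S^{i\to y})f(X_i)\Big\}.$$

Put $\bar t_S=\binom Mk^{-1}\sum_{Z\subset X\setminus S,\,|Z|=k-p}t(Z)$. This weight is nonnegative and depends only on $X\setminus S$, and $B=\sum_S\bar t_S\,d(S)^2$. By Cauchy–Schwarz,

$$|U(y)|\le B+\Big\{\sum_S\sum_{i\in S}\bar t_S\,d(S)^2\Big\}^{1/2}\Big\{\sum_{i=1}^M\sum_{S\ni i}\bar t_S\,d(S^{i\to y})^2\Big\}^{1/2}.$$

The first braces equal $pB$. For each $i$, the inner sum in the second braces is part of the companion of the batch with $X_i$ replaced by $y$. It is therefore at most one. Hence $|U(y)|\le1+\sqrt{pM}$.

**Variance.** Take $G=I$ and $k=\lceil M/2\rceil$. For large $C_0$, Equation 6 and $p\le K$ give $c_k(P)\ge1/2$. By Equation A.6 and Jensen's inequality, the left side of Equation 9 is at most $\Gamma\,\mathbb E[\|\hat\beta-\beta\|^2\mid E=1]$.

Given $E=1$, the set $S$ has law $\mathrm{Vol}(P)$, and the unused paths $X'$ are iid and independent of $S$. We have

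$$\hat\beta-\beta=A_W^{-1}\sum_{x\in W}\phi(x)r_P(x).$$

For any sublist $W'\subset W$, the relation $A_{W'}\preceq A_W$ implies

$$\Big\|A_W^{-1}\sum_{x\in W'}\phi(x)r_P(x)\Big\|^2\le\|A_W^{-1}\|\,|W'|\,R^2. \tag{A.7}$$

Consider first the event $A_{X'}\succeq(m/2)I$. By Equation A.7, the contribution of $S$ has squared norm at most $2pR^2/m$. The terms from $X'$ are iid and centered, so their contribution has second moment at most $(2/m)^2\,mpR^2$. This event contributes at most $(\sqrt2+2)^2pR^2/m\le12pR^2/m$.

The complementary event depends only on $X'$ and has probability at most $p\,e^{-m/(8K)}$. There Equation A.7 gives $\|\hat\beta-\beta\|^2\le(p+m)R^2\operatorname{tr}A_S^{-1}$. Each diagonal entry of $\operatorname{adj}A_S$ is a Gram determinant in dimension $p-1$. Its mean under $P^p$ is $p!$, by Equation 2. Hence $\operatorname{tr}A_S^{-1}$ has mean at most $p$ under $\mathrm{Vol}(P)$. Altogether,

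$$\mathbb E[\|\hat\beta-\beta\|^2\mid E=1]\le\frac{pR^2}{m}\Big\{12+pm(p+m)\,e^{-m/(8K)}\Big\}.$$

For large $C_0$, the second term in braces is at most one, because $p\le K$ and $m\ge M/3\ge(C_0/3)K\log2K$. Equation 9 follows. □

### A.5 Lower Bounds

*Proof of Theorem 4.* Average out any internal randomization.

(i) Let $b(s)$ and $u(s)$ be the integrals of $B$ and $U(\cdot,x)$ against $(P+s\delta_x)^{\otimes M}$. Both are polynomials in $s$. For $s\ge0$, the Sherman–Morrison formula shows that the residual at $x$ under $(P+s\delta_x)/(1+s)$ is $r_P(x)/(1+sK_x)$. Exactness gives

$$(1+sK_x)\,u(s)=r_P(x)\,b(s)$$

for $s\ge0$, and hence for all $s$. Since $r_P(x)\ne0$, we obtain $b(-1/K_x)=0$.

The constant coefficient of $b$ is $c(P)$. Its $j$th coefficient has modulus at most $\binom Mj$, because $|B|\le1$. Therefore $c(P)\le\sum_{j\ge1}\binom MjK_x^{-j}$, as claimed.

(ii) Symmetrize $B$, and regard $c$ as a homogeneous polynomial of degree $M$ in the state probabilities. The mean of $f$ in cell $j$ is a ratio of linear forms whose denominator is the cell probability. The ratio is in lowest terms, because $f$ is nonconstant on the cell.

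Exactness makes $c$ times this ratio a polynomial, so the cell probability divides $c$. Every monomial of $c$ that avoids cell $j$ then has coefficient zero. These coefficients are positive multiples of the values of the symmetrized $B$. Thus that statistic vanishes on every batch that misses a cell, and $c(P)$ is at most the coverage probability.

Give $p-1$ cells probability $1/K$ each, and give the last cell the remainder. The maximal leverage is $K$. Cell occupancies are negatively associated (Dubhashi & Ranjan, 1998), so

$$c(P)\le\{1-(1-1/K)^M\}^{p-1}\le\exp\{-(p-1)e^{-M/(K-1)}\}.$$

Requiring the right side to be at least $1/2$ gives the stated budget. □

### A.6 Sequential Consequences

*Proof of Corollary 5.* Write $H_t=\sigma U_t-\tau B_t$, so that $|\theta H_t|\le1/2$. Under the null, Equation 1 makes the evidence a nonnegative supermartingale. Ville's inequality gives the first claim.

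Under the alternative, $H_t$ has conditional mean at least $\varepsilon/2$. The decomposition

$$H_t=B_t(\sigma r_{P_t}-\tau)+\sigma(U_t-B_t\,r_{P_t})$$

and Equation 9 bound its conditional second moment by $V'$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the log evidence has conditional drift at least

$$\theta\varepsilon/2-\theta^2V'\ge\theta\varepsilon/4 .$$

Up to time $T$, the log evidence never exceeds $\log(1/\alpha)+1$. Optional stopping at $\min(T,n)$, followed by $n\to\infty$, gives $(\theta\varepsilon/4)\,\mathbb ET\le\log(1/\alpha)+1$. □

*Proof of Corollary 6.* The batches are independent, and each has output law $\mathrm{Vol}(P)$ given selection. The output therefore has that law whichever batch selects first.

Let $M_j=2^jp$ and $M_*=32K\log(5p)$. The batches with $M_j\le4M_*$ contain at most $8M_*$ paths in total. A larger batch is drawn only if the preceding one abstains. By Equation 6, this has probability at most $5p\,e^{-M_j/(64K)}\le e^{-M_j/(128K)}$. The larger batches therefore contribute at most $\sum_jM_je^{-M_j/(128K)}=O(K)$ to the expectation. □
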